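# What a Renewable Summary Is Worth: Sharp Memory Limits for Sparse Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Renewable methods delete raw data and keep a summary. Existing theory shows that particular estimators survive the deletion; we determine how much of the data survives. A summary is *worth* $n$ observations if it can regenerate $n$ raw observations in total variation, uniformly in the parameter. Consider a generalized linear model with $p$ Gaussian covariates, sparsity $s$ and $N\le p^{1-c}$ observations. We prove that the best summary of $M\gtrsim p\log^2p$ bits is worth
$$\min\Big\{N,\ \frac Mp+\Big(\frac N{s\log p}\Big)^2\Big\}$$
observations. The term $M/p$ is sharp up to a factor $p^{o(1)}$, and the last term up to a constant. The last term is attained in one pass by one accumulated gradient and a short list of pilot estimates. Beyond it, no sketch of the Hessian does essentially better than storing raw observations. For arbitrary $p$ we also find, up to logarithms, the size of the smallest summary that loses nothing. It is $p$ when $N\gg s^2$, and $p\min(N,p)$ when $s^{3/2}\ll N\ll s^2$. When $N\ll s^{3/2}$ and the model is not linear, it is $Np$.

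## 1 Introduction

### 1.1 Background and literature review

When data arrive in batches and cannot be archived, each batch is reduced to a summary and deleted. The deletion is irreversible, and it often precedes the decision about which analyses to run.

The renewable method of Luo and Song (2020) keeps an estimate and an accumulated Hessian. Luo et al. (2023) adapted it to sparse generalized linear models (GLMs). Gao, Peng, Guo and Lian (2026) added the accumulated gradient and obtained the offline lasso rate for any number of batches, on one machine or several. Later work treats hypothesis tests (Ham et al., 2026) and trace regression (Peng et al., 2026). Lee et al. (2026) prove a one-pass Bernstein–von Mises theorem for $N\gg p^2$, up to logarithms. Each of these results protects a procedure chosen in advance.

The notion that protects all procedures is sufficiency, quantified by the deficiency of Le Cam (1964). In fixed dimension, a preliminary estimate and the score at that estimate are asymptotically sufficient (Le Cam, 1986). Higher derivatives improve the approximation (Michel, 1978), and $(p/2)\log N$ bits are necessary and sufficient to first order (Hayashi and Tan, 2018). Huggins et al. (2017) construct polynomial approximate sufficient statistics for GLMs. Axelrod et al. (2022) use deficiency to compare different sample sizes, without a memory constraint.

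Memory and communication lower bounds for regression concern specific tasks, such as estimation or prediction (Steinhardt and Duchi, 2015; Braverman et al., 2016; Dagan et al., 2019; Sharan et al., 2019; OpenAI, 2026). We know of no published result that determines the size of a sufficient summary in a high-dimensional GLM.

### 1.2 Motivation and contributions

The method of Gao et al. (2026) raises three questions. It assumes roughly $s\log p=o(\sqrt N)$, which the offline lasso does not need: does this condition mark a real boundary? It stores a $p\times p$ matrix, which exceeds the raw data when $p>N$: can a sketch replace it, as its authors ask? It stops the Taylor expansion at second order: when is that the right place to stop? We answer these questions for the goal of supporting every later analysis.

(1) One accumulated gradient, together with its pilot estimates, is worth at least of order $\min\{N,(N/(s\log p))^2\}$ observations (Theorem 1). With equal batches, the scaling condition of Gao et al. (2026) makes it asymptotically sufficient for the whole stream. Batch sizes and the number of machines are unrestricted.

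(2) When $p\gg N$, no summary does essentially better than the better of this gradient and a raw subsample of the same size in bits (Theorem 2). This is the main result. In particular, if $s\log p\gg\sqrt N$, a summary that is polynomially smaller than the data is worth a vanishing fraction of the data.

(3) For every $p$, the smallest asymptotically sufficient summary is as follows, up to logarithms in the sizes and thresholds (Theorems 1 and 3).

| Sample size | Bits | Attained by |
|---|---|---|
| $N\ll s^{3/2}$, nonlinear model | $Np$ | raw data |
| $s^{3/2}\ll N\ll s^2$ | $p\min(N,p)$ | gradient and Hessian, or raw data if smaller |
| $N\gg s^2$ | $p$ | gradient |

For the linear model, the middle row covers all $N\ll s^2$.

Our summaries are computed without knowing the covariate distribution, but regenerating data from them uses it. The lower bounds hold even when this distribution is known to be standard Gaussian and the summary is computed offline. They are strong converses: the deficiency tends to one.

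### 1.3 Notations and organization

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms, and $\|A\|_{2\to3}=\sup_{\|v\|=1}\|Av\|_3$. The design matrix $X$ has rows $x_i$ and columns $X_j$, and $e_j$ is the $j$th coordinate vector. Total variation takes values in $[0,1]$, and mutual information $I(\cdot\,;\cdot)$ is in nats. The relation $a\ll b$ means $a=o(b)$. Constants $C,c>0$ do not depend on $N,n,p,s,M$ or the batch sizes.

Section 2 constructs the summaries. Section 3 gives the lower bounds, Section 4 treats distributed streams, and Section 5 concludes. The theorems are proved in the supplementary material.

## 2 Gradient summaries for streaming data

Given $x$, the response has density $\exp\{yx^\top\beta-g(x^\top\beta)\}$ with respect to a fixed measure. The observations $(x_i,y_i)$, $i\le N$, are i.i.d. with law $P_\beta$, and $\ell_i(\beta)=g(x_i^\top\beta)-y_ix_i^\top\beta$. For a constant $R>0$ and $1\le s\le p$, the parameter space is
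$$\Theta=\{\beta\in\mathbb R^p:\|\beta\|_0\le s,\ \|\beta\|\le R\}.$$

For a summary $W$ of the $N$ observations, define
$$\delta_n(W)=\inf_{\mathsf K}\sup_{\beta\in\Theta}\big\|\mathsf K P_\beta^W-P_\beta^{\otimes n}\big\|_{\rm TV},$$
where $P^W_\beta$ is the law of $W$ and $\mathsf K$ ranges over Markov kernels that do not depend on $\beta$. Any procedure designed for $n$ raw observations can be run on the output of $\mathsf K$. Its level, power, coverage, or risk under a loss in $[0,1]$ then changes by at most the total variation error. We call $W$ *asymptotically sufficient* if $\delta_N(W)\to0$.

The data arrive in $B$ batches of known, arbitrary sizes, with cumulative sizes $N^{(1)}<\dots<N^{(B)}=N$. Put $t_i=N^{(b)}$ if observation $i$ is in batch $b$. Following Gao et al. (2026), we expand each loss at an estimate available at the end of its batch. Our expansion points are cross-fitted and are computed without a Hessian.

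**Algorithm 1 (cross-fitted renewable summaries).** The input is $n\le N$, together with $s$, $R$ and the constants $\eta_0,K_0,\gamma$ of Lemma 2.

1. Split the observations into two folds, odd and even. Cut each fold into consecutive blocks of sizes $m_l=\lceil\gamma^l\rceil$, regardless of batch boundaries.
2. In each fold, start from $\theta_0=0$. When block $l$ is complete, set
$$\theta_l=\mathcal P\Big(\theta_{l-1}-\frac{\eta_0}{m_l}\sum_{i\in\text{block }l}\nabla\ell_i(\theta_{l-1})\Big).$$
Here $\mathcal P$ keeps the $s'=\min\{p,(K_0+1)s\}$ entries of largest magnitude and then projects onto the ball of radius $R$.
3. At the end of a batch, for each of its observations with $i>N-n$, let $a_i$ be the current pilot of the *other* fold. The gradient summary $W_G$ accumulates $\nabla\ell_i(a_i)$. The Hessian summary $W_H$ accumulates $\nabla\ell_i(a_i)-\nabla^2\ell_i(a_i)a_i$ and $\nabla^2\ell_i(a_i)$.
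4. Both summaries also keep all pilots $\theta_l$ and a copy $V$ of the state of the two recursions after observation $N-n$.

All summands and pilots are rounded toward zero to multiples of $(Np)^{-3}$.

**Assumption 1.** The vector $x$ is sub-Gaussian with constant norm $\sigma_x$, and $\mathbb Exx^\top\succeq k_1I$ for a constant $k_1>0$.

**Assumption 2.** The function $g$ is finite on $\mathbb R$, $g''>0$, and $|g''|,|g'''|,|g''''|\le L$.

These are the assumptions of Gao et al. (2026) with one more bounded derivative. They cover linear and logistic regression.

**Theorem 1.** *Suppose Assumptions 1–2 hold, $N\ge2$, and $d=s\log(ep/s)+\log N$. Then $W_G$ can be maintained with $O\{(p+s\log N)\log(Np)\}$ bits between batches, and $W_H$ with $O\{p^2\log(Np)\}$ further bits. They satisfy*
$$\delta_n(W_G)\le C\Big(\frac{d^2}N\sum_{i>N-n}\frac1{t_i}\Big)^{1/2},\qquad \delta_n(W_H)\le C\Big(\frac{d^3}N\sum_{i>N-n}\frac1{t_i^2}\Big)^{1/2}.$$
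*In particular, $\delta_n(W_G)\le Cd\sqrt n/N$ for $n\le N/2$, and*
$$\delta_N(W_G)\le Cd\sqrt{\frac{1+\log(N/N^{(1)})}N},\qquad \delta_N(W_H)\le C\sqrt{\frac{d^3}{NN^{(1)}}}.\tag{1}$$

**Remark 1.** For equal batches and $B\ge2$, the scaling condition in Theorem 1 of Gao et al. (2026) forces the first bound in (1) to zero. Under that condition, and with a known covariate distribution, every offline procedure has a renewable version that never forms a Hessian.

**Remark 2.** Regenerating the data is easier than approximating the loss uniformly. The Taylor remainder does not involve the responses, and its mean is a function of $\beta$ and the stored pilots. Only its fluctuation is lost. The use of independent pilots follows the localization arguments of Nussbaum (1996) and Grama and Nussbaum (1998). The pilot itself is hard thresholding with enlarged support and growing mini-batches (Jain et al., 2014; Zhou et al., 2018).

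## 3 Limits of arbitrary summaries

An *$(n_0,M)$-summary* consists of the first $n_0$ observations, kept exactly, and $M$ bits computed from the whole sample by any randomized rule. Throughout this section Assumption 2 holds and $x\sim N(0,I_p)$.

**Theorem 2.** *Let $p\to\infty$, let $n\le N$, and let $W$ be an $(n_0,M)$-summary. Put*
$$\zeta=\frac{n_0+M/p}{n}+\Big(\frac Np+\frac1n\Big)\log p.$$
*Then $\delta_n(W)\to1$ under either of the following conditions:*

*(a) $\zeta\le p^{-c}$ for a constant $c>0$, and $n\gg\{N/(s\log p)\}^2$;*

*(b) $\zeta\to0$ and $n\gg(N\log p/s)^2$.*

Let $n^*(M)$ be the largest $n\le N$ for which some $(0,M)$-summary has $\delta_n\le1/2$.

**Corollary 1.** *For every $c>0$ there is $C$ such that, whenever $p\ge C$, $N\le p^{1-c}$ and $M\ge Cp\log^2p$,*
$$\frac1C\min\Big\{N,\frac M{p\log p}+\Big(\frac N{s\log p}\Big)^2\Big\}\le n^*(M)\le\min\Big\{N,\frac M{p^{1-c}}+C\Big(\frac N{s\log p}\Big)^2\Big\}.$$

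The lower bound is attained by the better of $W_G$ and a rounded raw subsample (see Lemma 1). If the upper bound failed for every $C$, the counterexamples would form a sequence contradicting Theorem 2(a).

**Remark 3.** Take $p=N^2$ and $s=N^{3/4}$. The offline lasso is consistent, but any $p\,\mathrm{polylog}(p)$ bits are worth only about $N^{1/2}$ observations. With $q$ stored $p$-vectors, for instance a rank-$q$ sketch of the Hessian, the worth is at most about $q+N^{1/2}$. This does not contradict rate-optimal estimation from small summaries, because deficiency accounts for all decision problems.

**Remark 4.** The proof exhibits a task that separates the data from the summary. From $n$ raw observations one can name $n$ linear forms whose values at $\beta$ are jointly smaller than chance. A shift of the posterior mean can only increase a sum of squares, so this requires a reduction of posterior variance. Such a reduction occurs along the row space of $X$, and naming $n$ directions close to that space costs $np$ bits. This last step is related to the null-vector bound of Dagan et al. (2019). To handle the sparse posterior, we remove two nonzero coefficients at a time, as in the cavity method (Talagrand, 2011).

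Theorem 2 requires $p\gg N$. The next result covers all dimensions when $n=N$.

**Theorem 3.** *Let $N,p\to\infty$, let $c\in(0,1)$ be fixed, and let $W$ be an $(n_0,M)$-summary. Then $\delta_N(W)\to1$ in each of the following cases:*

*(i) $n_0=0$ and $M\ll p$;*

*(ii) $N\ll s^2$, $n_0\le(1-c)N$ and $M\ll p\min(N,p)$;*

*(iii) $N\ll s^{3/2}$, $g'''\not\equiv0$, $n_0\le(1-c)N$ and $M\ll Np$.*

**Remark 5.** Theorem 3 and (1) give the table in Section 1.2. In the linear model the quadratic expansion is exact, so the first row does not occur.

One streaming rule follows the table as $N$ grows. It runs $W_G$ from the start and buffers the raw data until $N$ is a large multiple of $\max(p,d^{3/2})$. It then treats the buffer as the first batch of $W_H$. Once the first bound in (1) is small, it discards everything except $W_G$. Thus, in a nonlinear model and up to logarithms, the Hessian is the right object to store exactly when $\max(p,s^{3/2})\ll N\ll s^2$. In that range no $o(p^2)$-bit sketch can replace it.

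## 4 Distributed streaming data

Suppose each batch is divided among $K$ machines, one of which is the master. Order the observations by batch and then by machine.

**Corollary 2.** *Under Assumptions 1–2, for any $K$ and any local sample sizes, the master can obtain $W_G$ with $n=N$ in $O(\log N)$ rounds over the whole stream. Each machine sends $O(p)$ numbers per round, and (1) holds. Conversely, if the master holds $n_0$ observations and the transcript has $M$ bits, Theorems 2 and 3 apply to everything the master knows.*

To see this, note that each quantity in Algorithm 1 is a sum over observations once the pilots are given. Machines keep partial sums and report them at the $O(\log N)$ pilot updates and at the end. For the converse, the master's data and the transcript form an $(n_0,M)$-summary after relabeling.

**Remark 6.** The distributed theorem of Gao et al. (2026), which builds on Jordan et al. (2019), needs roughly $Ks^2\log^2p$ observations per machine in the first batch. Corollary 2 involves only the total sample size, at the price of several rounds within early batches. Its positive part also allows covariate distributions to vary across machines and batches, provided Assumption 1 holds uniformly. The proof is unchanged, with block averages in place of the population Hessian in Lemma 2.

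## 5 Conclusion and discussions

We have measured a summary by the number of raw observations it can replace. When $p\gg N$, one gradient and a raw subsample achieve essentially all that is possible, and $s\log p\asymp\sqrt N$ is the boundary of lossless renewal. For smaller $p$ there is one further regime, in which the full Hessian is necessary and sufficient.

Several questions remain. The regeneration kernel uses the covariate distribution, and we make no claim about its running time. The thresholds in Theorem 3 differ from those in (1) by logarithmic factors. For $p\lesssim N$, we have not determined how many observations an insufficient summary loses.

# Supplementary Material

## A Technical proofs

### A.1 Some useful lemmas

We use the following known facts. For (F1)–(F3), see Vershynin (2018).

- **(F1) Chevet's inequality.** If $G$ is an $a\times b$ standard Gaussian matrix and $Y$ is fixed, then $\mathbb E\|G\|_{2\to3}\le C(a^{1/3}+\sqrt b)$ and $\mathbb E\|G^\top Y\|_{\rm op}\le C(\sqrt b\|Y\|_{\rm op}+\|Y\|_F)$. Also $\|G\|_{\rm op}\le3\sqrt{a\vee b}$ with probability at least $1-e^{-(a\vee b)/2}$.
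- **(F2) Gaussian concentration.** If $f_1,\dots,f_q$ are nonnegative $\lambda$-Lipschitz functions of a standard Gaussian vector, then $\mathbb E\max_jf_j^2\le2\max_j\mathbb Ef_j^2+C\lambda^2\log(2q)$.
- **(F3) Covariance estimation.** The sample second-moment matrix of $N\ge m$ i.i.d. vectors in $\mathbb R^m$ with bounded sub-Gaussian norm is within $O_P(\sqrt{m/N})$ of its mean in operator norm.
- **(F4) Matrix Chernoff (Tropp, 2012).** Let $Y_j\in\mathbb R^q$ be independent, with $\|Y_j\|^2\le b$ and $\sum_j\mathbb EY_jY_j^\top\preceq aI$. Then $\|\sum_jY_jY_j^\top\|_{\rm op}\le C(a+b\log q)$ with probability at least $1-1/q$.
- **(F5) Transportation (Talagrand, 1996).** Let $X$ be standard Gaussian and $V$ any random element. There is a standard Gaussian $\tilde X$, independent of $V$, with $\mathbb E\|X-\tilde X\|^2\le2I(X;V)$.
- **(F6) Poincaré inequality (Brascamp and Lieb, 1976).** If $\mu\propto e^{-U}$ with $\nabla^2U\succeq I$, then $\mathrm{Var}_\mu f\le\mathbb E_\mu\|\nabla f\|^2$.

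**Lemma 1 (Approximate factorization).** *Let $D\sim P_\beta^{\otimes n}$ have density $p_\beta>0$, and let $V$ be independent of $D$. Let $W=(V,w(V,D))$ be countably valued. Suppose that $\tilde p_\beta=h(V,D)q_\beta(W)$, with $h,q_\beta\ge0$, satisfies $\mathbb E_\beta|1-\tilde p_\beta/p_\beta|\le\eta$ for all $\beta\in\Theta$. Then $\delta_n(W)\le\eta$.*

**Proof of Lemma 1.** Given $W=(v,w_0)$, draw a sample with density proportional to $h(v,\cdot)\mathbf 1\{w(v,\cdot)=w_0\}$. If its integral is zero or infinite, output an arbitrary sample. Such a cell has no mass under $\tilde p_\beta(v,\cdot)$ whenever that function is integrable, which holds for almost every $v$.

For each such $v$, summarizing and then regenerating leaves the measure $\tilde p_\beta(v,\cdot)$ unchanged and contracts $L^1$ distances. It therefore moves $p_\beta$ by at most $2\|p_\beta-\tilde p_\beta(v,\cdot)\|_1$ in $L^1$. Average over $v$ and divide by two. $\square$

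In particular, $n$ raw observations rounded to $C\log(Np)$ bits per entry have $\delta_n\le(Np)^{-1}$. Take $h=1$, and let $q_\beta$ be the likelihood of the rounded data, or zero in case of overflow.

**Lemma 2 (Pilot accuracy).** *Let $r_t=\min\{1,\sqrt{d/t}\}$. There are constants $\eta_0>0$, $K_0\in\mathbb N$, $\gamma>1$ and $C_1$ such that, for every $\beta\in\Theta$, the following holds with probability at least $1-CN^{-2}$. For all $t\le N$, both current pilots after observation $t$ are within $C_1r_t$ of $\beta$.*

**Proof of Lemma 2.** For $\|\theta\|\le R$, the matrix $\mathbb E\{g''(x^\top\theta)xx^\top\}$ lies between $\mu_0I$ and $\mu_1I$ for constants $0<\mu_0<\mu_1$. For the lower bound, restrict to $|x^\top\theta|\le C$. By Cauchy–Schwarz this event carries at least half of $\mathbb E(x^\top u)^2$, for every $u$. With $\eta_0=1/\mu_1$, a population gradient step contracts the distance to $\beta$ by the factor $1-\mu_0/\mu_1$.

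Let $\hat S$ index the $s'$ largest entries of a vector $z$. Put $S=\mathrm{supp}(\beta)$ and $U=S\cup\hat S$. If $s'<p$, then $\hat S\setminus S$ has at least $K_0s$ elements, and its entries dominate those in $S\setminus\hat S$. Hence
$$\|z_{\hat S}-\beta\|\le\|(z-\beta)_U\|+\|z_{S\setminus\hat S}\|\le(1+K_0^{-1/2})\|(z-\beta)_U\|.$$
This is trivial if $s'=p$. Projection onto the ball does not increase the error. Choose $K_0$ so that $\varrho=(1+K_0^{-1/2})(1-\mu_0/\mu_1)<1$, and then $\gamma>1$ so that $\varrho\sqrt\gamma<1$.

Since $g''\le L$, the residual $y-g'(x^\top\theta)$ is sub-Gaussian. Every unit projection of $\nabla\ell_i(\theta)$ therefore has bounded sub-exponential norm. The $(s+s')$-sparse unit vectors have a $1/2$-net, built support by support, of size $e^{Cd}$. By Bernstein's inequality, if $m_l\ge d$, the block gradient error has norm at most $C\sqrt{d/m_l}$ on all sets of size $s+s'$, except with probability $e^{-3d}\le N^{-3}$. Rounding errors are smaller than this bound.

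Thus $\|\theta_l-\beta\|\le\varrho\|\theta_{l-1}-\beta\|+C\sqrt{d/m_l}$ when $m_l\ge d$, and $\|\theta_l-\beta\|\le2R$ always. Induction gives $\|\theta_l-\beta\|\le C\sqrt d\,\gamma^{-l/2}$. There are $O(\log N)$ blocks, and the current index at time $t$ satisfies $\gamma^l\ge t/C$. $\square$

**Lemma 3 (Posterior moments under weak signals).** *Let $m\le N$. Let $\xi\sim N(0,I_m)$, $z_i\sim N(0,\epsilon^2I_m)$ and offsets $o_i\sim N(0,R^2/4)$ be independent. Let $y_i$ follow the GLM with natural parameter $o_i+z_i^\top\xi$. Put*
$$r^2=m\epsilon^2,\quad\tau^2=N\epsilon^2,\quad\nu=Nr^2,\quad\alpha^{-1}=1+\tau^2\mathbb Eg''(o_1),$$
*and suppose $\tau\to0$ and $\nu\to\infty$. Define*
$$S=\sum_i\{y_i-g'(o_i)\}z_i,\quad \mathsf T_2=\sum_ig''(o_i)z_iz_i^\top-(\alpha^{-1}-1)I,\quad\mathsf T_3=\sum_ig'''(o_i)z_i^{\otimes3}.$$
*Let $\mu$ be the posterior of $\xi$, with mean $\bar\xi$ and covariance $\Sigma$, and let $\eta=\xi-\bar\xi$. Then $\|\mathsf T_k\|_F=O_P(\sqrt Nr^k)$ for $k=2,3$, and:*

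*(a) $\|\xi-\alpha S\|^2-\|\xi\|^2=b_N+O_P(\sqrt\nu)$ for a deterministic $b_N$;*

*(b) $\|\bar\xi-\alpha S\|=O_P(\tau\sqrt Nr^2)$;*

*(c) $\|\Sigma-\alpha I+\mathsf T_2\|_F=O_P(\tau\sqrt Nr^2)$;*

*(d) $\|\mathbb E_\mu\eta^{\otimes3}+\mathsf T_3\|_F=O_P(\tau\sqrt Nr^3)$.*

**Proof of Lemma 3.** Each $\mathsf T_k$ is a sum of $N$ independent centered terms with mean square $O(r^{2k})$. This gives the first claim.

(a) Put $\varrho=\epsilon\|\xi\|=r+O_P(\epsilon)$ and $\tilde y_i=y_i-g'(o_i)$. With $G\sim N(0,1)$, define
$$f_1(t)=\mathbb Eg''(o_1+tG),\qquad f_2(t)=f_1(t)+\mathbb E\{g'(o_1+tG)-g'(o_1)\}^2.$$
Both are bounded and Lipschitz on $[0,1]$. Given $\xi$ with $\varrho\le1$, the sums $\xi^\top S$ and $\|\tilde y\|^2$ have means $N\varrho^2f_1(\varrho)$ and $Nf_2(\varrho)$. Their variances are $O(N\varrho^2)$ and $O(N)$. Therefore
$$\xi^\top S=\nu f_1(r)+O_P(\sqrt\nu),\qquad\|\tilde y\|^2=Nf_2(r)+O_P(\sqrt N).$$
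The components of the $z_i$ orthogonal to $\xi$ are independent of $\tilde y$, so
$$\|S\|^2=\frac{(\xi^\top S)^2}{\|\xi\|^2}+\epsilon^2\|\tilde y\|^2\chi^2_{m-1}=\tau^2\nu f_1(r)^2+\nu f_2(r)+O_P(\sqrt\nu).$$
This proves (a), and shows that $\|S\|=O_P(\sqrt\nu)$.

For the other parts, let $Z$ have rows $z_i$. We work on the event $\|Z\|_{\rm op}\le3\tau$, whose probability tends to one by (F1). There $\mu\propto e^{-U}$, where
$$\nabla U=\xi+\sum_i\{g'(o_i+z_i^\top\xi)-y_i\}z_i,\qquad I\preceq\nabla^2U\preceq(1+C\tau^2)I.$$
Integration by parts gives $\mathbb E_\mu\nabla U=0$ and $\mathrm{Cov}_\mu(\nabla U,f)=\mathbb E_\mu\nabla f$. The field $\Psi=\nabla U-\eta$ is centered and $C\tau^2$-Lipschitz. By (F6), $\Sigma\preceq I$ and $\mathrm{Cov}_\mu\Psi\preceq C\tau^4I$. It follows that $\|I-\Sigma\|_{\rm op}=\|\mathrm{Cov}_\mu(\Psi,\xi)\|_{\rm op}\le C\tau^2$.

For symmetric $A$, (F6) also gives $\mathrm{Var}_\mu(\eta^\top A\eta)\le4\|A\|_F^2$. By duality, for every vector-valued $f$,
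$$\|\mathrm{Cov}_\mu(f,\eta)\|_F^2\le\mathbb E_\mu\|f\|^2,\qquad\|\mathrm{Cov}_\mu(f,\eta\otimes\eta)\|_F^2\le4\mathbb E_\mu\|f\|^2.\tag{S.1}$$

(b) Expansion at zero gives
$$\nabla U=(\alpha^{-1}I+\mathsf T_2)\xi-S+Z^\top\rho,\qquad|\rho_i|\le C(z_i^\top\xi)^2.\tag{S.2}$$
Markov's inequality under the joint law gives $\mathbb E_\mu\|Z^\top\rho\|^2=O_P(\tau^2Nr^4)$. Take $\mu$-expectations in (S.2). Since $\alpha^{-1}I+\mathsf T_2\succeq I$, we first obtain $\|\bar\xi\|=O_P(\sqrt\nu)$. Then (F3) gives $\|\mathsf T_2\bar\xi\|=O_P(\tau^2\sqrt{m\nu/N})=O_P(\tau\sqrt Nr^2)$, and (b) follows.

(c) Take the covariance of (S.2) with $\xi$. By (S.1), $\|(\alpha^{-1}I+\mathsf T_2)\Sigma-I\|_F=O_P(\tau\sqrt Nr^2)$. Now use $\|\alpha\Sigma-I\|_{\rm op}\le C\tau^2$.

(d) For symmetric $A,A'$, integration by parts gives
$$\mathrm{Cov}_\mu(\nabla U^\top A\eta,\ \eta^\top A'\eta)=2\,\mathrm{tr}(A\Sigma A').$$
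By (F6), $\mathrm{Var}_\mu(\Psi^\top A\eta)\le\mathbb E_\mu\|(\nabla\Psi)A\eta+A\Psi\|^2\le C\tau^4\|A\|_F^2$. Hence
$$\|\mathrm{Cov}_\mu(\eta^\top A\eta,\eta\otimes\eta)-2A\|_F\le C\tau^2\|A\|_F.\tag{S.3}$$
Expansion at $\bar\xi$ gives
$$\nabla U=\nabla U(\bar\xi)+\nabla^2U(\bar\xi)\eta+\tfrac12\mathsf T_3[\cdot,\eta,\eta]+Z^\top\rho',$$
where $|\rho_i'|\le C(|z_i^\top\eta|^3+|z_i^\top\bar\xi|^3)$. Jensen's inequality gives $\mathbb E(z_i^\top\bar\xi)^6\le\mathbb E(z_i^\top\xi)^6\le Cr^6$. Thus $\mathbb E_\mu\|Z^\top\rho'\|^2=O_P(\tau^2Nr^6)$.

The covariance of $\nabla U$ with $\eta\otimes\eta$ is zero. Apply (S.1) to the remainder and (S.3) to each slice of $\mathsf T_3$. This gives
$$\|\nabla^2U(\bar\xi)\,\mathbb E_\mu\eta^{\otimes3}+\mathsf T_3\|_F=O_P(\tau\sqrt Nr^3),$$
where the matrix acts on the first index. Since $\|\nabla^2U(\bar\xi)^{-1}-I\|_{\rm op}\le C\tau^2$, part (d) follows. $\square$

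### A.2 Proof of Theorem 1

Let $k=1$ for $W_G$ and $k=2$ for $W_H$. Sums run over $i>N-n$. Put $v=(d/N)\sum_i(d/t_i)^k$. We show that $\delta_n\le C\sqrt v$. We may assume that $v$ is below a small constant. Since $v\ge(d/N)^{k+1}\ge N^{-3}$, the radius $r_N$ is then small, and errors of order $N^{-2}$ can be absorbed.

**Step 1 (a factorized density).** Let $q_i$ be the Taylor polynomial of $\ell_i$ of degree $k$ at $a_i$. Let $b_i$ be the final pilot of the fold not containing $i$. Define
$$\rho_i(\beta)=(\ell_i-q_i)(\beta)-(\ell_i-q_i)(b_i).$$
This depends only on $(x_i,a_i,b_i,\beta)$. Let $\bar\rho_i(\beta)$ be its integral over $x_i$. Let $\mathcal E_f$ be the event that the pilots of fold $f\in\{0,1\}$ satisfy the bound of Lemma 2 at $\beta$. With $p_\beta=\exp\{-\sum_i\ell_i(\beta)\}$, set
$$\tilde p_\beta=p_\beta\,\mathbf 1_{\mathcal E_0\cap\mathcal E_1}\exp\sum_i\{\rho_i(\beta)-\bar\rho_i(\beta)\}.$$
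Apart from a factor free of $\beta$, this equals
$$\mathbf 1_{\mathcal E_0\cap\mathcal E_1}\exp\Big[-\sum_i\{q_i(\beta)-q_i(0)+\bar\rho_i(\beta)\}\Big].$$
Replace the coefficients of $\sum_i\{q_i(\beta)-q_i(0)\}$ by their stored, rounded values. This multiplies $\tilde p_\beta$ by $1+O(N^{-2})$ and makes the last display a function of $(\beta,W)$. The remaining factor is a function of $V$ and the last $n$ observations, as Lemma 1 requires.

**Step 2 (the remainder).** Condition on fold $1-f$, assume that $\mathcal E_{1-f}$ holds, and let $i$ belong to fold $f$. Put
$$A_i=|x_i^\top(\beta-b_i)|,\qquad A_i'=|x_i^\top(\beta-a_i)|+|x_i^\top(b_i-a_i)|.$$
Their sub-Gaussian norms are at most $Cr_N$ and $Cr_{t_i}$. Integrating $\nabla(\ell_i-q_i)$ from $b_i$ to $\beta$ gives $|\rho_i|\le CA_i\min\{A_i',(A_i')^k\}$.

Consequently $(\mathbb E\rho_i^4)^{1/2}\le Cr_N^2r_{t_i}^{2k}$. Since $r_N$ is small, also $\mathbb Ee^{8|\rho_i-\bar\rho_i|}\le C$. The inequality $e^z\le1+z+z^2e^{|z|}$ and Cauchy–Schwarz now give
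$$\mathbb Ee^{4(\rho_i-\bar\rho_i)}\le1+Cr_N^2r_{t_i}^{2k}.$$

**Step 3 (combining the folds).** Put $Y_f=\mathbf 1_{\mathcal E_{1-f}}\sum_{i\in\text{fold }f}(\rho_i-\bar\rho_i)$ and $Y=Y_0+Y_1$. Conditional independence gives $\mathbb EY_f^2\le Cv$ and $\mathbb Ee^{4Y_f}\le e^{Cv}$. By Cauchy–Schwarz, $\mathbb Ee^{2Y}\le C$. Therefore
$$\mathbb E_\beta|1-\tilde p_\beta/p_\beta|\le CN^{-2}+\mathbb E\{|Y|(1+e^Y)\}\le C\sqrt v,$$
and Lemma 1 applies.

**Step 4 (storage and special cases).** Except with probability $N^{-2}$, all stored numbers have magnitude at most $(Np)^C$. Replacing the summary by an error symbol otherwise adds at most $N^{-2}$ to the deficiency. There are $O(\log N)$ pilots, each $O(s)$-sparse. This gives the stated sizes.

If $n\le N/2$, every $t_i$ in the sums exceeds $N/2$. For $n=N$, comparison with integrals gives $\sum_it_i^{-1}\le1+\log(N/N^{(1)})$ and $\sum_it_i^{-2}\le2/N^{(1)}$. $\square$

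### A.3 Proof of Theorem 2

We construct a prior and a test that accepts genuine data but rejects regenerated data. The test may use the latent variables of the prior.

**Step 1 (the prior).** Let $\sigma\to\infty$ and put
$$r^2=\sigma/\sqrt n,\qquad\epsilon^2=r^2/s,\qquad\tau^2=N\epsilon^2=\frac{\sigma N}{s\sqrt n}.$$
Let $\sigma$ grow so slowly that $r\to0$, and that $\tau^2\ll\log p$ in case (a) or $\tau^2\ll1/\log p$ in case (b). In both cases $s\to\infty$ and $\log p\ll n\le N\ll p$.

For a large constant $C_0$, put $\kappa=2\exp(C_0\tau\sqrt{\log p})$. For every fixed $q$, we have $\kappa^q\zeta\to0$, and eventually $\tau\le\kappa$ and $e^{q\tau^2}\le\kappa$. Write $a\lessapprox b$ if $a\le C\kappa^Cb$.

Let $\beta=\sum_{a=1}^s\Delta_a$ with $\Delta_a=\epsilon\,\omega_ae_{J_a}$. The $\omega_a$ are uniform signs, the $J_a$ are uniform on $\{1,\dots,p\}$, and all are independent. Then $\|\beta\|^2/r^2$ has mean one and variance at most $2/p$. Hence $\mathbb P(\beta\in\Theta)\to1$.

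**Step 2 (the test).** Call a sample $(X',y')$ of size $n$ *regular* if $\|X'\|_{\rm op}\le3\sqrt p$, $\max_j\|X_j'\|^2\le Cn$, and
$$\sum_j\langle A,X_j'X_j'^\top-I\rangle^2\le Cn\zeta p\,\|A\|_F^2\quad\text{for all }A\in\mathbb R^{n\times n}.$$
A genuine sample is regular with probability tending to one. For the last condition, apply (F4) to the vectors $(X_j'X_j'^\top-I)\mathbf 1\{\|X_j'\|^2\le Cn\}\in\mathbb R^{n^2}$. Their squared norms are $O(n^2)$ and their second-moment matrices are at most $2I$. Moreover, $p+n^2\log n\le n\zeta p$.

Let $\tilde y=y'-g'(0)\mathbf 1$, and let $\Pi$ project onto its orthogonal complement. Put $Z=\Pi X'$ for a regular sample and $Z=0$ otherwise. Then $\|Z\|_{\rm op}\le3\sqrt p$, and the columns of $Z$ satisfy $\|z_j\|^2\le Cn$. For all $w\in\mathbb R^n$ and $\pi\in\mathbb R^p$, the last regularity condition and its dual give
$$\frac1p\sum_j(z_j^\top w)^4\le Cn\zeta\|w\|^4,\qquad\Big\|\sum_j\pi_jz_jz_j^\top\Big\|_F\le\sqrt n\Big|\sum_j\pi_j\Big|+C\sqrt{n\zeta p}\,\|\pi\|.\tag{S.4}$$

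Define
$$h_a=Z\Delta_a,\qquad F=\sum_{a\ne b}h_a^\top h_b.$$
Let $\gamma_0=g''(0)$. Fix a smooth $\phi_0:\mathbb R\to[0,1]$ that is supported on $[-2\gamma_0,-\gamma_0/2]$ and equals one near $-\gamma_0$. The test is $\phi(F)$, where $\phi(t)=\phi_0(t/\sigma^2)$. Fourier inversion gives $\phi(z)=\int e^{\mathrm itz}\hat\phi(t)\,dt$, with
$$\int|\hat\phi|\le C,\qquad\int t^2|\hat\phi|\le C\sigma^{-4}.\tag{S.5}$$

**Step 3 (genuine data pass).** For a regular genuine sample with $\tilde y\neq0$,
$$F=\sum_{a\ne b}(X'\Delta_a)^\top X'\Delta_b-\frac{(\tilde y^\top X'\beta)^2}{\|\tilde y\|^2}+\sum_a\frac{(\tilde y^\top X'\Delta_a)^2}{\|\tilde y\|^2}.$$
The signs are independent of $X'$, so the first term has second moment at most $2r^4(n+3n^2/p)=O(\sigma^2)$.

Condition on the $\Delta_a$. For a fixed vector $w$, Gaussian integration by parts shows that $\tilde y^\top X'w$ has mean $n\,w^\top\beta\,\mathbb Eg''(x^\top\beta)$. Its variance is at most $Cn\|w\|^2(1+\|\beta\|^2)$. Also $\|\tilde y\|^2/n\to\gamma_0$ in probability.

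Since $nr^2\to\infty$, the middle fraction is $\gamma_0\sigma^2\{1+o_P(1)\}$. Since $\mathbb E(\Delta_a^\top\beta)^2\le2\epsilon^4$, the last sum is $O_P(\sigma^2/s+r^2)$. Thus $F/\sigma^2\to-\gamma_0$ in probability, and $\mathbb E\phi(F)\to1$.

From now on, $(X',y')$ is regenerated from a summary of the original data $(X,y)$. We will prove
$$\mathbb E\{F\phi(F)\}\ge-o(\sigma^2).\tag{S.6}$$
Since $F\phi(F)\le-\gamma_0\sigma^2\phi(F)/2$, this implies $\mathbb E\phi(F)\to0$, and hence the theorem. All bounds below are uniform in the random seeds of the summary and the kernel, so we fix these seeds. Given the $n_0$ retained observations, $Z$ then takes at most $2^M$ values.

**Step 4 (removing two summands).** Put $\beta^0=\sum_{a\ge3}\Delta_a$, $\theta_i=x_i^\top\beta^0$ and $\alpha_{ia}=x_i^\top\Delta_a$. Let $\mathbb P^0$ be the joint law in which the original data are generated from $\beta^0$ instead of $\beta$. Under $\mathbb P^0$, the pair $(\Delta_1,\Delta_2)$ is independent of the data and the other summands. We have $d\mathbb P/d\mathbb P^0=\Lambda_1\Lambda_2e^{-\Gamma}$, where
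$$\Lambda_a=\exp\sum_i\{y_i\alpha_{ia}-g(\theta_i+\alpha_{ia})+g(\theta_i)\},$$
$$\Gamma=\sum_i\alpha_{i1}\alpha_{i2}\int_0^1\!\!\int_0^1g''(\theta_i+t\alpha_{i1}+t'\alpha_{i2})\,dt\,dt'.$$
Put $\Gamma_0=\sum_ig''(\theta_i)\alpha_{i1}\alpha_{i2}$ and $Q=\sum_i(\alpha_{i1}^2+\alpha_{i2}^2)$. Then $|\Gamma|,|\Gamma_0|\le LQ/2$. Given the $\Delta_a$, chi-square bounds give $\mathbb Ee^{qQ}\le\kappa$ and $(\mathbb EQ^q)^{1/q}\le C_q\tau^2$ for each fixed $q\ge1$. They also give $\mathbb P(Q>C\tau^2)\le e^{-N}$.

By convexity, $\log\Lambda_a\le\sum_i\alpha_{ia}\{y_i-g'(\theta_i)\}$. Since $g''\le L$, it follows that $\mathbb E(\Lambda_a^t\mid X,\Delta_1,\dots,\Delta_s)\le e^{Ct^2Q}$ for $t\ge1$. Apply Markov's inequality on $\{Q\le C\tau^2\}$ with $t=\sqrt{\log p}/\tau$. For $C_0$ large,
$$\mathbb P(\Lambda_1\vee\Lambda_2>\kappa)\le p^{-5}.\tag{S.7}$$

Let $\mathcal N=\{J_1\ne J_2\}$, and condition on the $\Delta_a$. On $\mathcal N$, the Gaussian variables $\alpha_{i1}$ and $\alpha_{i2}$ are uncorrelated. For $G=\theta_i+t\alpha_{i1}+t'\alpha_{i2}$, two integrations by parts give
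$$\mathbb E\{\alpha_{i1}\alpha_{i2}g''(G)\}=\mathrm{Cov}(\alpha_{i1},G)\,\mathrm{Cov}(\alpha_{i2},G)\,\mathbb Eg''''(G).$$
Each covariance is at most $\epsilon^2+|\Delta_a^\top\beta^0|$ in absolute value. The ratio $|\Delta_a^\top\beta^0|/\epsilon^2$ is dominated by a $\mathrm{Bin}(s,1/p)$ variable, which has bounded moments. The summands of $\Gamma-\Gamma_0$ are at most $L|\alpha_{i1}\alpha_{i2}|(|\alpha_{i1}|+|\alpha_{i2}|)$ in absolute value. Moment bounds for independent sums therefore give, for each fixed $q\ge2$,
$$\begin{aligned}\|\Gamma\mathbf 1_{\mathcal N}\|_{L^q}&\le C_q(\sqrt N\epsilon^2+N\epsilon^4)\lessapprox\epsilon,\\ \|(\Gamma-\Gamma_0)\mathbf 1_{\mathcal N}\|_{L^q}&\le C_q(\sqrt N\epsilon^3+N\epsilon^4)\lessapprox\epsilon^2.\end{aligned}\tag{S.8}$$
Since $\mathbb P(\mathcal N^c)=1/p$ and $\epsilon=\tau/\sqrt N$, we also obtain
$$\mathbb E^0\Lambda_1\Lambda_2=\mathbb Ee^\Gamma\le1+\mathbb E|\Gamma|e^{|\Gamma|}=1+o(1).\tag{S.9}$$

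**Step 5 (a second-moment bound).** Put $v=h_1^\top h_2$, so that $|v|\le C\epsilon^2n$. We claim that, with no factor of $\kappa$,
$$\mathbb Ev^2\le C\epsilon^4n.\tag{S.10}$$
The event $\mathcal N^c$ contributes at most $C\epsilon^4n^2/p$. By (S.7) and (S.8) with $q=4$, the events $\{\Lambda_1\vee\Lambda_2>\kappa\}$ and $\mathcal N\cap\{|\Gamma|>1\}$ have probability $\lessapprox N^{-2}$. They contribute $o(\epsilon^4n)$.

Let $\bar\Lambda_a=\Lambda_a\mathbf 1\{\Lambda_a\le\kappa\}$. Write $\mathbb E_{12}$ for averaging over $(\Delta_1,\Delta_2)$ with the data and the other summands fixed. Put $\pi_j=\mathbb E_{12}(\bar\Lambda_1\mathbf 1\{J_1=j\})\le\kappa/p$. By (S.4), the remaining contribution is at most
$$C\,\mathbb E^0(\bar\Lambda_1\bar\Lambda_2v^2)=C\epsilon^4\,\mathbb E^0\Big\|\sum_j\pi_jz_jz_j^\top\Big\|_F^2\le C\epsilon^4\big(n\,\mathbb E^0\bar\Lambda_1\bar\Lambda_2+\kappa^2n\zeta\big).$$
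Now (S.9) proves (S.10).

**Step 6 (reduction to two terms).** Put $h_0=Z\beta^0$, $u_a=2h_a^\top h_0$ for $a=1,2$, and $F_0=\sum_{a\ne b;\,a,b\ge3}h_a^\top h_b$. Then $F=F_0+u_1+u_2+2v$. Write $\phi_{12}=\phi(F_0+u_1+u_2)$. Exchangeability, (S.10) and $\|\phi'\|_\infty\le C\sigma^{-2}$ give
$$\mathbb E\{F\phi(F)\}=s(s-1)\,\mathbb E\{v\phi(F)\}=s(s-1)\,\mathbb E(v\phi_{12})+O(1).$$
By (S.7), restricting to $\Lambda_1\vee\Lambda_2\le\kappa$ changes this by $o(1)$.

Next pass to $\mathbb P^0$ and replace $e^{-\Gamma}$ by $1-\Gamma_0$. The error is at most $s^2\mathbb E|v\mathcal R|$, where $\mathcal R=1-e^\Gamma(1-\Gamma_0)$.

- On $\mathcal N$, use $|\mathcal R|\le e^{2|\Gamma|}(\Gamma^2+|\Gamma-\Gamma_0|)$. By (S.8) and Hölder's inequality, $\|\mathcal R\mathbf 1_{\mathcal N}\|_{L^2}\lessapprox\epsilon^2$. By (S.10), the error is $\lessapprox s^2\epsilon^4\sqrt n=\sigma^2/\sqrt n$.
- On $\mathcal N^c$, use $|\mathcal R|\le LQe^{LQ/2}$. The error is $\lessapprox s^2\epsilon^2n\cdot N\epsilon^2/p=\sigma^2N/p$.

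Both errors are $o(\sigma^2)$. Hence
$$\mathbb E\{F\phi(F)\}=s(s-1)\,\mathbb E^0(I_1-I_2)+o(\sigma^2),\tag{S.11}$$
where
$$I_1=\mathbb E_{12}(\bar\Lambda_1\bar\Lambda_2v\phi_{12}),\qquad I_2=\mathbb E_{12}(\bar\Lambda_1\bar\Lambda_2v\Gamma_0\phi_{12}).$$

**Step 7 (the term $I_1$ is almost nonnegative).** If $\phi_{12}\ne0$ for some $(\Delta_1,\Delta_2)$, then
$$\|h_0+h_1+h_2\|^2=F+\sum_{a=1}^s\|h_a\|^2\le2|v|+Cnr^2\le Cnr^2.$$
We may thus assume $\|h_0\|^2\le Cnr^2$, since otherwise $I_1=0$. By (S.4),
$$\mathbb E_{12}u_1^2\le(\mathbb E_{12}u_1^4)^{1/2}\le C\sqrt{n\zeta}\,\sigma^2/s.\tag{S.12}$$
For a function $f$, put $\mathbf m[f]=\mathbb E_{12}\{\bar\Lambda_1f(u_1)h_1\}$. The bound on $\|Z\|_{\rm op}$ gives
$$\|\mathbf m[f]\|\le3\kappa\epsilon\,(\mathbb E_{12}|f(u_1)|^2)^{1/2}.\tag{S.13}$$
Since $\Delta_1$ and $\Delta_2$ are i.i.d., $\mathbb E_{12}\{\bar\Lambda_1\bar\Lambda_2vf(u_1)\tilde f(u_2)\}=\mathbf m[f]^\top\mathbf m[\tilde f]$.

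Let $f_t(u)=e^{\mathrm itu}-1$ and $\tilde f_t(u)=e^{\mathrm itu}-1-\mathrm itu$. Then
$$e^{\mathrm it(u_1+u_2)}=1+\mathrm it(u_1+u_2)+f_t(u_1)f_t(u_2)+\tilde f_t(u_1)+\tilde f_t(u_2),$$
and therefore
$$\begin{aligned}I_1={}&\phi(F_0)\|\mathbf m[1]\|^2+2\phi'(F_0)\,\mathbf m[1]^\top\mathbf m[u]\\&+\int e^{\mathrm itF_0}\big(\mathbf m[f_t]^\top\mathbf m[f_t]+2\,\mathbf m[1]^\top\mathbf m[\tilde f_t]\big)\hat\phi(t)\,dt.\end{aligned}$$
Because $\phi\ge0$, we have $\phi'^2\le2\|\phi''\|_\infty\phi$. Completing the square shows that the first line is at least $-2\|\phi''\|_\infty\|\mathbf m[u]\|^2$. For the integral, use $|f_t(u)|\le|tu|$ and $|\tilde f_t(u)|\le t^2u^2$. By (S.5), (S.12) and (S.13),
$$s^2I_1\ge-C\kappa^2s^2\sigma^{-4}\epsilon^2\sqrt{n\zeta}\,\sigma^2/s=-C\kappa^2\sqrt\zeta/\sigma=-o(1).$$

**Step 8 (the term $I_2$ requires memory).** Fix $t$, and let $\psi_j=p\,\mathbb E_{12}(\bar\Lambda_1e^{\mathrm itu_1}\mathbf 1\{J_1=j\})$, so that $|\psi_j|\le\kappa$. Put $H=\mathrm{diag}\{g''(\theta_i)\}$. The signs $\omega_1,\omega_2$ cancel in $v\Gamma_0$, so
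$$\begin{aligned}\big|\mathbb E_{12}\big(\bar\Lambda_1\bar\Lambda_2v\Gamma_0e^{\mathrm it(u_1+u_2)}\big)\big|&=\frac{\epsilon^4}{p^2}\Big|\sum_{j,l}\psi_j\psi_l\,(z_j^\top z_l)(X_j^\top HX_l)\Big|\\&\le\frac{L\epsilon^4}{p^2}\|Z\,\mathrm{diag}(\psi)X^\top\|_F^2.\end{aligned}$$
Separate real and imaginary parts and use convexity. The last squared norm is at most $2\kappa^2\Xi$, where
$$\Xi=\max_Z\max_{\varsigma\in\{-1,1\}^p}\|Z\,\mathrm{diag}(\varsigma)X^\top\|_F^2.$$
The outer maximum is over the at most $2^M$ values allowed by the retained observations.

The retained rows of $X$ contribute at most $9p^2n_0$ to $\mathbb E^0\Xi$. The other rows are standard Gaussian and independent of the retained observations. As a function of those rows, each of the at most $2^{M+p}$ norms is $3\sqrt p$-Lipschitz and has mean square at most $CNnp$. By (F2),
$$\mathbb E^0\Xi\le C\{p^2n_0+Nnp+p(M+p)\}\le Cnp^2\zeta.$$
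Integrating against $\hat\phi$ gives
$$s^2\,\mathbb E^0|I_2|\le C\kappa^2s^2\epsilon^4n\zeta=C\kappa^2\zeta\sigma^2=o(\sigma^2).$$
Together with (S.11) and Step 7, this proves (S.6). $\square$

### A.4 Proof of Theorem 3

**Part (i).** Fix an integer $q$. Let $\mathbb P_j$ be the law under $\beta=qe_j/\sqrt N$, and $\mathbb P_0$ the law under $\beta=0$. Under $\mathbb P_0$ the columns are independent given $y$, so $\sum_jI(X_j;W\mid y)\le M\log2$. Hence there are $q$ indices $j$ with $I(X_j;W\mid y)=o(1)$.

For these indices, Pinsker's inequality shows that the distance between $\mathbb P_0(W\in\cdot\mid X_j,y)$ and $\mathbb P_0(W\in\cdot\mid y)$ tends to zero in $\mathbb P_0$-probability. The same holds in $\mathbb P_j$-probability, because $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le Lq^2/2$.

The law of $W$ given $(X_j,y)$ is the same under $\mathbb P_j$ and $\mathbb P_0$. The law of $y$ under $\mathbb P_j$ does not depend on $j\ge1$. Thus the $q$ laws of $W$ are within $o(1)$ of each other. No rule based on $W$ identifies $j$ with average probability above $1/q+o(1)$.

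From raw data, maximizing $X_j^\top\{y-g'(0)\mathbf 1\}$ over these $q$ indices succeeds with probability at least $1-C/q-o(1)$, by Chebyshev's inequality. Let $q\to\infty$.

**Parts (ii) and (iii).** Let $k=2$ and $k=3$, respectively. We may take $n_0=\lfloor(1-c)N\rfloor$.

**Step 1 (the prior).** Let $m=k\lfloor\min(s-1,N)/k\rfloor$, so that $m\gg N^{1-1/k}$. Let $\sigma\to\infty$, define $r$ by $Nr^{2k}=\sigma^2$, and put $\epsilon^2=r^2/m$. Define $\tau,\nu,\alpha$ as in Lemma 3. Let $\sigma$ grow so slowly that $\tau^2\sigma\to0$. Then
$$r\le\tau\to0,\qquad\sigma^2\le\nu=\tau^2m,\qquad Nr^4\le\sigma\sqrt\nu.\tag{S.14}$$

From coordinates $2,\dots,p$, form $m$ disjoint groups of size $\lfloor(p-1)/m\rfloor$. Divide the groups equally into $k$ classes. The coordinate sets $P_1,\dots,P_k$ of the classes have a common size $p_0\asymp p$. Independently draw $J_a$ uniformly from group $a$, and $\xi\sim N(0,I_m)$. Set
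$$\beta=\tfrac R2e_1+\epsilon\sum_{a=1}^m\xi_ae_{J_a}.$$
Then $\mathbb P(\beta\in\Theta)\to1$. Given $J$, Lemma 3 applies with $o_i=Rx_{i1}/2$ and $z_i=\epsilon(x_{iJ_a})_{a\le m}$.

Let $w_i=g^{(k)}(o_i)$. By assumption $\mathbb Ew_1^2>0$. A superscript $(l)$ denotes restriction to class $l$. Define
$$T=\sum_iw_i\,z_i^{(1)}\otimes\dots\otimes z_i^{(k)},\qquad T[u]=\langle T,u^{(1)}\otimes\dots\otimes u^{(k)}\rangle.$$
Let $\|T\|_\flat$ be the largest operator norm among the $k$ matrices obtained by using one index of $T$ as the row index. Put $\sigma_*^2=k^{-k}\sigma^2\mathbb Ew_1^2$.

**Step 2 (the test).** Fix a large constant $A$. The test accepts $(J,\xi,\text{sample})$ if all of the following hold.

- (T1) $\|\xi-\alpha S\|^2-\|\xi\|^2\le b_N+A\sqrt\nu$.
- (T2) $\|T\|_F^2\le(1+c/8)\sigma_*^2$, and the entries of $T/(\epsilon^k\sqrt N)$ have average fourth power at most $A$.
- (T3) $\|T\|_\flat\le A\sigma/\sqrt m$. If $k=3$, also $|T[u]|\le Ar^3\|u\|^3$ for all $u$.
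- (T4) $T[\xi-\alpha S]\le-(1-c/8)\sigma_*^2$.

We first check that genuine data satisfy (T1)–(T3) with probability tending to one, as $N\to\infty$ and then $A\to\infty$. Condition (T1) follows from Lemma 3(a).

The normalized entries in (T2) have bounded fourth moments. Given the $w_i$, their second moment is $N^{-1}\sum_iw_i^2$, and entries sharing no index are independent. Only a fraction $O(1/m)$ of pairs share an index. Thus $\|T\|_F^2/\sigma_*^2\to1$ in probability, and (T2) follows. In the same way, the part $T_0$ of $T$ coming from the retained observations satisfies $\|T_0\|_F^2/\sigma_*^2\to1-c$ in probability.

For (T3), let $Y$ have rows $z_i^{(2)}\otimes\dots\otimes z_i^{(k)}$. Then $\|Y\|_F^2=O_P(Nr^{2k-2})$. The same bound holds for $m\|Y\|_{\rm op}^2$. For $k=2$, this is (F1). For $k=3$, the diagonal of $YY^\top$ is uniformly $O_P(r^4)$, and its off-diagonal part has Frobenius norm $O_P(Nr^4/m)$. Apply (F1) conditionally on $Y$ and the $w_i$, and argue symmetrically for the other classes. This gives
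$$\|T\|_\flat=O_P(\epsilon\sqrt Nr^{k-1})=O_P(\sigma/\sqrt m).$$
For $k=3$, Hölder's inequality and (F1) give $\sup_{\|u\|=1}|T[u]|=O_P\{\epsilon^3(N+m^{3/2})\}=O_P(r^3)$.

**Step 3 (an accepted sample must reproduce the tensor).** Let $D$ be the original data. Let $D'$ be any sample that is conditionally independent of $(J,\xi)$ given $D$, with statistics $S'$ and $T'$. We claim that, on the event that $D'$ satisfies (T1)–(T3),
$$T'[\xi-\alpha S']=-\langle T',T\rangle+o_P(\sigma^2).\tag{S.15}$$

Given $(J,D,D')$, the law of $\xi$ is the posterior $\mu$ of Lemma 3. Put $u=\bar\xi-\alpha S'$ and $u_0=\bar\xi-\alpha S$. Condition (T1) and Lemma 3(a) give $\|\eta+u\|^2-\|\eta+u_0\|^2\le O_P(\sqrt\nu)$. Since $\Sigma\preceq I$,
$$\|u\|^2\le\|u_0\|^2+O_P(1)\|u-u_0\|+O_P(\sqrt\nu).$$
By Lemma 3(b) and (S.14), $\|u_0\|^2=o_P(\sqrt\nu)$. Hence $\|u\|^2=O_P(\sqrt\nu)$ on this event.

It therefore suffices to prove (S.15) on the event that (T2) and (T3) hold and $\|u\|^2\le A'\sqrt\nu$, for an arbitrary constant $A'$. This event is determined by $(J,D,D')$, so we can compute moments under $\mu$.

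By Lemma 3(c), the blocks $\Sigma_{ll'}$ between different classes have Frobenius norm $O_P(\sigma^{1/2}\nu^{1/4})$. Expand $\mathbb E_\mu T'[\eta+u]$. Terms with exactly one factor $\eta$ vanish, and the others are as follows.

- By Lemma 3(c) or (d), $\mathbb E_\mu T'[\eta]=-\langle T',T\rangle+O_P(\tau\sigma^2)$.
- By (T3), $T'[u]$ is $O(\sigma\tau)$ for $k=2$, and $O(r^3\nu^{3/4})=O(\sigma^{3/2})$ for $k=3$.
- For $k=3$, each term with one factor $u$ is at most $\|T'\|_\flat\|u\|\|\Sigma_{ll'}\|_F=O_P(\sigma^{3/2}\tau)$.

Iterating (F6) for the polynomial $f=T'[\eta+u]$ gives $\mathrm{Var}_\mu f\le\sum_{j=1}^k\|\mathbb E_\mu\nabla^jf\|_F^2$. The term $j=k$ is $O(\sigma^2)$. For $j<k$,
$$\|\mathbb E_\mu\nabla^jf\|_F\le C\|T'\|_\flat\Big(\|u\|+\|u\|^2+\max_{l\ne l'}\|\Sigma_{ll'}\|_F\Big)=O_P(\sigma\tau).$$
Chebyshev's inequality proves (S.15).

Taking $D'=D$ shows that genuine data also satisfy (T4) with high probability. Now let $D'$ be regenerated from $W$, and put $T_1=T-T_0$. On acceptance, (S.15), (T2) and (T4) give
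$$\langle T',T_1\rangle\ge\big\{1-c/8-\sqrt{(1+c/8)(1-c)}-o_P(1)\big\}\sigma_*^2.$$
The constant in braces is at least $5c/16$. It remains to show that
$$\mathcal E=\{D'\text{ is accepted and }\langle T',T_1\rangle\ge c\sigma_*^2/4\}$$
has probability tending to zero.

**Step 4 (the support is hidden).** For $j\in P_1\times\dots\times P_k$, put
$$t_j(X)=N^{-1/2}\sum_{i>n_0}w_ix_{ij_1}\cdots x_{ij_k}.$$
Define $t_j'$ in the same way from all $N$ observations of $D'$. Choose one group $a_l$ uniformly from each class, and let $\mathbf j=(J_{a_1},\dots,J_{a_k})$. Then $\mathbb P(\mathcal E)\le C\,\mathbb E(\mathbf 1_{\mathcal E}t'_{\mathbf j}t_{\mathbf j})$.

For a constant $\Lambda$, put $\psi_j=\mathbf 1_{\mathcal E}\,t_j'\mathbf 1\{|t_j'|\le\Lambda\}$. Since $X$ is independent of $J$, we have $\mathbb Et_{\mathbf j}^2\le L^2$. By (T2) and Cauchy–Schwarz,
$$\mathbb P(\mathcal E)\le C\,\mathbb E(\psi_{\mathbf j}t_{\mathbf j})+C\sqrt A/\Lambda.\tag{S.16}$$

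Both arrays $\psi$ and $t$ are functions of $\mathcal Y=(D,D',\mathbf 1_{\mathcal E})$. Comparison with the parameter $Re_1/2$ gives $I(J;D)\le L\nu/2$, so $I(J;\mathcal Y)\le L\nu/2+\log2$. Partition the groups at random into $m/k$ tuples, each with one group from every class. The $J_a$ are independent, so mutual information is superadditive over these tuples. Hence
$$I(\mathbf j;\mathcal Y)\le\frac km\,I(J;\mathcal Y)\to0.$$
By Pinsker's inequality, $\mathbf j$ may be replaced by a uniform index independent of $\mathcal Y$, at a cost of $o(1)$ in total variation. The product $\psi_{\mathbf j}t_{\mathbf j}$ is bounded in $L^2$ under both laws. Therefore
$$\mathbb E(\psi_{\mathbf j}t_{\mathbf j})=p_0^{-k}\,\mathbb E\langle\psi,t(X)\rangle+o(1).\tag{S.17}$$

**Step 5 (the tensor cannot be compressed).** From now on, $X$ denotes the submatrix with rows $i>n_0$ and columns in $P_1\cup\dots\cup P_k$. Let $\mathcal V$ consist of the retained observations, all offsets, $D'$ and $\mathbf 1_{\mathcal E}$. The matrix $X$ is independent of the retained observations and the offsets, so $I(X;\mathcal V)\le(M+1)\log2$.

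By (F5), there is a standard Gaussian $\tilde X$, independent of $\mathcal V$, with $\mathbb E\|X-\tilde X\|_F^2\le2(M+1)$. Since $\psi$ and the $w_i$ are functions of $\mathcal V$, we have $\mathbb E\langle\psi,t(\tilde X)\rangle=0$. The first term on the right of (S.17) is thus at most $\Lambda\,\mathbb E\mathcal D$, where
$$\mathcal D=p_0^{-k/2}\|t(X)-t(\tilde X)\|_F.$$
The variable $\mathcal D$ is bounded in $L^2$, so it suffices to show that $\mathcal D\to0$ in probability.

For $k=2$,
$$\mathcal D\le\frac{L(\|X\|_{\rm op}+\|\tilde X\|_{\rm op})\|X-\tilde X\|_F}{p_0\sqrt N}=O_P\bigg(\sqrt{\frac{M+1}{p\min(N,p)}}\bigg)=o_P(1).$$

For $k=3$, let $E,E',E''$ be matrices with rows $E_i,E_i',E_i''$. Expanding the square and applying Hölder's inequality gives
$$\Big\|\sum_iw_iE_i\otimes E_i'\otimes E_i''\Big\|_F^2\le L^2\|E\|_{2\to3}\|E'\|_{2\to3}\|E''\|_{2\to3}\sum_i\|E_i\|\|E_i'\|\|E_i''\|.$$
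The difference $\sqrt N\{t(X)-t(\tilde X)\}$ telescopes into three such sums. In each, one matrix is a block of $X-\tilde X$ and the other two are blocks of $X$ or $\tilde X$. Since $N\le p^{3/2}$, all their $2\to3$ norms are $O_P(\sqrt p)$ by (F1), and these norms bound the row norms. Hence
$$\mathcal D^2=O_P\bigg(\frac{p^{5/2}\sqrt N\,\|X-\tilde X\|_F}{Np^3}\bigg)=O_P\bigg(\sqrt{\frac{M+1}{Np}}\bigg)=o_P(1).$$

Letting $N\to\infty$ and then $\Lambda\to\infty$ in (S.16) gives $\mathbb P(\mathcal E)\to0$. For every fixed $A$, the test therefore accepts regenerated data with vanishing probability. It accepts genuine data with probability tending to one as $N\to\infty$ and then $A\to\infty$. Hence $\delta_N(W)\to1$. $\square$
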